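\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{lmm}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{rmrk}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{dfntn}{Definition}
\newtheorem{xmpl}{Example}
\newcommand\E{\operatorname{\mathbf{E}}}
\newcommand\var{\operatorname{\mathbf{var}}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{A sharp third-moment bound for the optimal barrier\\
in singular control of L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the discounted singular control of a L\'evy process with running cost $f$ and state-dependent marginal control cost $c$. We ask how far the optimal reflecting barrier can be from that of the Brownian motion with the same mean and variance $\sigma^2>0$. Assume that the jump measure $\Pi$ has a finite third moment, that $f''$ and $x\mapsto -c'(-x)$ are non-negative, non-decreasing and convex, and that the costs satisfy a smoothness and non-degeneracy condition. We prove that the barrier lies below the Brownian one by at most $\int|y|^3\Pi(dy)/(2\sigma^2)$. This bound does not involve the costs, the drift or the discount rate, and the constant $1/2$ is optimal for every admissible choice of them. For quadratic $f$ and affine $c$ we find the exact range of the barrier, whose lower end is attained by a birth--death process. The proof rests on a third-moment inequality for the Wiener--Hopf factors. We apply the results to pollution abatement and to the maximum and ladder heights of random walks.
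\end{abstract}

\section{Introduction}

Reflection at a barrier solves many singular control problems in storage, investment and resource management. See \cite{Harrison,KS} for Brownian models, \cite{Boy,Sexton} for L\'evy models of investment and tracking, and \cite{JMP} for state-dependent rewards. For L\'evy processes with jumps in both directions, Noba and Yamazaki \cite{NY} proved that a barrier is optimal when the running cost is convex and the marginal control cost is constant. Mordecki, Muler and Oli\'u \cite{MMO} let the marginal cost depend on the state. Their barrier $x^*$ is the root of a function that involves both Wiener--Hopf factors. These factors depend on the whole jump measure and are seldom explicit. For a Brownian motion with the same mean and variance, the corresponding barrier $x_0^*$ is elementary.

This paper asks how large $x_0^*-x^*$ can be. We answer in terms of the ratio
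\[
L=\frac1{\sigma^2}\int_\xR|y|^3\,\Pi(dy),
\]
where $\sigma^2=\var X_1>0$ and $\Pi$ is the jump measure. We assume that $L$ is finite. We also assume that $f''$ and $x\mapsto-c'(-x)$ are non-negative, non-decreasing and convex, together with a smoothness and non-degeneracy condition (Assumption \ref{A:costs}). This class contains the exponential abatement model and the linear-quadratic model of \cite{MMO}.

Our first result, Theorem \ref{T:barrier}, is preparatory. It shows that for these costs a barrier is optimal without the exponential moments required in \cite{NY,MMO}.

The main result is Theorem \ref{T:main}, which states that
\begin{equation}\label{eq:intro}
x_0^*-\frac L2\ \le\ x^*\ \le\ x_0^* .
\end{equation}
The constant $1/2$ cannot be lowered for any admissible costs, mean, variance or discount rate. In the linear-quadratic case the theorem also gives the exact set of values that $x^*$ can take.

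The lower bound in \eqref{eq:intro} comes from Theorem \ref{T:WH}, an inequality between $L$ and the first two moments of the supremum and infimum at an exponential time. To prove it we use the fact that the two Wiener--Hopf factors cannot be chosen freely, since together they must produce a non-negative jump measure. Vigon's equation \cite{Vigon} turns this constraint into an inequality for a killed renewal process, which we prove by rearranging its steps.

The upper bound in \eqref{eq:intro} is the easy half. It follows from a discounted form of Kingman's variance argument \cite{Kingman} and from the equilibrium identity for geometric sums used in \cite{Brown,PR}. A related one-sided comparison, for a Poisson process over a finite horizon, is \cite[Lemma D.1]{Hu}. In the other direction, the closest work we know concerns random walks. Corrected diffusion approximations \cite{Siegmund,BG} describe the error of the Brownian approximation to the maximum asymptotically, for a fixed step law and small drift. Mogul'skii \cite{Mog} bounded the mean overshoot of a centred walk, uniformly in the level, by an absolute multiple of the third-moment ratio. We know of no earlier sharp non-asymptotic third-moment bound for the barrier. The same applies to the two random walk inequalities in Example \ref{E:walk}.

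Section 2 describes the model and states the three theorems, and Section 3 proves them. Section 4 treats pollution abatement, the cost of using the Brownian barrier, and random walks.

\section{Main results}

\subsection{Preliminaries}

Let $X$ be a L\'evy process with $X_0=0$, relative to a filtration satisfying the usual conditions. Let $\Pi$ be its jump measure, and fix a discount rate $\delta>0$.

\begin{assumption}\label{A:process}
The process is not deterministic, and $\int|y|^3\Pi(dy)<\infty$. We write
\[
\mu=\E X_1,\qquad \sigma^2=\var X_1>0,\qquad L=\sigma^{-2}\int_\xR|y|^3\,\Pi(dy).
\]
\end{assumption}

Here $\sigma^2$ is the total variance: the Gaussian coefficient plus $\int y^2\Pi(dy)$.

\begin{dfntn}
For an independent exponential time $e_\delta$ of rate $\delta$, put
\[
S=\sup_{t\le e_\delta}X_t,\qquad I=\inf_{t\le e_\delta}X_t,\qquad a=\E S,\qquad b=-\E I .
\]
\end{dfntn}

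Both variables are square integrable by Doob's inequality. We use two standard facts \cite[Chapter VI]{Bertoin}, \cite[Chapter 6]{Kyp}.
\begin{itemize}
\item The variable $X_{e_\delta}$ has the law of the sum of independent copies of $S$ and $I$.
\item There are a number $d_+\ge0$ and a measure $\nu_+$ on $(0,\infty)$ such that
\begin{equation}\label{eq:ladder}
\frac1{\E e^{-zS}}=1+d_+z+\int(1-e^{-zy})\,\nu_+(dy),\qquad z\ge0 .
\end{equation}
The same holds for $-I$, with $d_-$ and $\nu_-$.
\end{itemize}
For a compound Poisson process, $d_+=0$ and $\nu_+$ is finite. In that case \eqref{eq:ladder} says that $S$ is the sum of the geometrically many strict ladder heights that occur before $e_\delta$.

Differentiating \eqref{eq:ladder} at zero gives $a=d_++\int y\,\nu_+(dy)$ and $\var S=a^2+\int y^2\nu_+(dy)$. Let $\varepsilon_0$ be the unit mass at zero. Define a number $L_+$ and a random variable $R_+\ge0$ by
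\[
aL_+=\int y^2\,\nu_+(dy),\qquad
a\,\p(R_+\in dy)=d_+\varepsilon_0(dy)+\nu_+(y,\infty)\,dy ,
\]
with $L_+=R_+=0$ if $a=0$. Thus $\E R_+=L_+/2$. Define $L_-$ and $R_-$ in the same way from $b$, $d_-$ and $\nu_-$. The variables $R_\pm$ are taken independent of everything else.

\begin{dfntn}[Comparison processes]
Let $X^0$ be the Brownian motion with mean $\mu$ and variance $\sigma^2$. For $0<\ell\le\sigma^2/|\mu|$, let $X^\ell$ be the birth--death process that jumps by $\pm\ell$ at rates $\frac12(\sigma^2/\ell^2\pm\mu/\ell)$. We read $\sigma^2/|\mu|=\infty$ when $\mu=0$.
\end{dfntn}

Each $X^\ell$ has mean $\mu$, variance $\sigma^2$ and ratio $L=\ell$. Quantities attached to $X^0$ carry the subscript $0$. For $X^0$ we have $R_\pm=0$, and $S_0$ and $-I_0$ are exponential with means
\[
a_0=\frac12\Big(m+\frac\mu\delta\Big),\qquad b_0=\frac12\Big(m-\frac\mu\delta\Big),
\qquad\text{where}\quad m=\frac{\sqrt{\mu^2+2\delta\sigma^2}}\delta .
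\]
We also need the continuous increasing function
\begin{equation}\label{eq:Delta}
\Delta(\ell)=\frac12\Big(m+\ell-\sqrt{m^2+\ell^2}\Big),\qquad \ell\ge0 .
\end{equation}
It satisfies $\ell/2-\ell^2/(4m)\le\Delta(\ell)\le\ell/2$.

\begin{assumption}\label{A:costs}
The running cost $f\in C^3(\xR)$ and the marginal control cost $c\in C^2(\xR)$ satisfy:
\begin{itemize}
\item[\rm(i)] $f''$ is non-negative, non-decreasing and convex;
\item[\rm(ii)] $-c'$ is non-negative, non-increasing and convex;
\item[\rm(iii)] $f''-\delta c'>0$ everywhere, and $f'-\delta c$ has a root.
\end{itemize}
\end{assumption}

\begin{rmrk}\label{R:growth}
Under Assumption \ref{A:costs}, $f''$ and $f'''$ are bounded on left half-lines, and $c'$ and $c''$ are bounded on right half-lines. In particular the negative parts of $f'$ and $c$ grow at most linearly. No other growth condition is imposed.
\end{rmrk}

\begin{dfntn}[Controls]
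A control is an adapted, right-continuous, non-decreasing process $D$ with $D_{0^-}=0$. From the initial state $x$, the controlled process is $X^D_t=x+X_t-D_t$. The reflecting control at $q\in\xR$ is $D^q_t=(x+\sup_{s\le t}X_s-q)^+$.
\end{dfntn}

\subsection{The control problem and main results}

For a control $D$, let $\tau_y=\inf\{t\ge0: D_t>y\}$. Terms containing $e^{-\delta\tau}$ are read as zero when $\tau=\infty$.

\begin{dfntn}
The cost of $D$ is
\[
J(x,D)=\E\left[\int_0^\infty e^{-\delta t}f(X^D_t)\,dt+\int_0^\infty e^{-\delta\tau_y}c(x+X_{\tau_y}-y)\,dy\right].
\]
The control is admissible if this is finite with $|f|$ and $|c|$ in place of $f$ and $c$. The value $G(x)$ is the infimum of $J(x,D)$ over admissible controls.
\end{dfntn}

After the change of variables $y=D_t$, this is the functional of \cite{MMO}: an intervention from $z$ down to $z-\xi$ costs $\int_{z-\xi}^zc(u)\,du$. The averaging function of the problem is
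\begin{equation}\label{eq:Q}
Q(x)=\E f'(x+I)-\delta c(x)+\delta a\E c'(x+R_+).
\end{equation}

\begin{thrm}\label{T:barrier}
Under Assumptions \ref{A:process} and \ref{A:costs}, $Q$ is strictly increasing and has a root $x^*$. Every reflecting control is admissible, and for all $x,q\in\xR$,
\begin{equation}\label{eq:loss}
J(x,D^q)-G(x)=\frac1\delta\int_{x^*}^qQ(z)\,\p(x+S>z)\,dz .
\end{equation}
In particular, $x^*$ is the only barrier that is optimal from every initial state.
\end{thrm}

Write $x^*_\ell$ for the optimal barrier of $X^\ell$. The Brownian barrier $x_0^*$ is the root of
\[
Q_0(x)=\E f'(x+I_0)-\delta c(x)+\delta a_0c'(x).
\]

\begin{thrm}\label{T:main}
Under Assumptions \ref{A:process} and \ref{A:costs}, the following hold.
\begin{itemize}
\item[\rm(i)] $0\le x_0^*-x^*\le L/2$.
\item[\rm(ii)] For fixed $f,c,\mu,\sigma,\delta$, we have $(x_0^*-x_\ell^*)/\ell\to1/2$ as $\ell\downarrow0$.
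\item[\rm(iii)] Suppose that $f$ is quadratic and $c$ is affine. Fix $\ell\ge0$ and put $\ell'=\min(\ell,\sigma^2/|\mu|)$. As $X$ ranges over the processes with mean $\mu$, variance $\sigma^2$ and $L\le\ell$, the barrier ranges over exactly the interval
\[
[\,x_0^*-\Delta(\ell'),\ x_0^*\,].
\]
The left end is attained by $X^{\ell'}$.
\end{itemize}
\end{thrm}

The inequality behind Theorem \ref{T:main} does not involve the costs.

\begin{thrm}\label{T:WH}
Under Assumption \ref{A:process},
\begin{equation}\label{eq:WH}
\frac1\delta\int_\xR|y|^3\,\Pi(dy)\ \ge\ aL_+^2+bL_-^2+2ab\max(L_+,L_-).
\end{equation}
Consequently,
\begin{gather}
0\le a_0-a=b_0-b\le\Delta(L)\le L/2,\label{eq:means}\\
a(L_+-L)\le L^2/8,\qquad b(L_--L)\le L^2/8 .\label{eq:seconds}
\end{gather}
For each $X^\ell$, equality holds in \eqref{eq:WH} and $a_0-a=\Delta(\ell)$.
\end{thrm}

\begin{rmrk}
For costs other than those in part (iii), Theorem \ref{T:main} gives the best constant but does not identify the extremal process for a fixed $L>0$. We do not claim that Assumption \ref{A:costs} is necessary for part (i).
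\end{rmrk}

\section{Proofs of the main results}

\subsection{The optimal barrier and proof of Theorem \ref{T:barrier}}

\begin{lmm}\label{L:basic}
We have
\begin{equation}\label{eq:moments}
a-b=\frac\mu\delta,\qquad aL_++bL_-+2ab=\frac{\sigma^2}\delta .
\end{equation}
If $\psi\in C^1(\xR)$ has a bounded derivative on $[0,\infty)$, respectively on $(-\infty,0]$, then
\begin{equation}\label{eq:stein}
\E\psi(S)-\psi(0)=a\E\psi'(S+R_+),\qquad
\psi(0)-\E\psi(I)=b\E\psi'(I-R_-).
\end{equation}
\end{lmm}

\begin{proof}
The variable $X_{e_\delta}$ has mean $\mu/\delta$ and variance $\sigma^2/\delta+\mu^2/\delta^2$. By the factorization, these equal $a-b$ and $a^2+aL_++b^2+bL_-$. This gives \eqref{eq:moments}.

The right side of \eqref{eq:ladder} equals $1+az\E e^{-zR_+}$. Hence
\[
\int_0^\infty e^{-zy}\,\p(S>y)\,dy=\frac{1-\E e^{-zS}}z=a\E e^{-z(S+R_+)} .
\]
So $\p(S>y)\,dy=a\,\p(S+R_+\in dy)$, and integrating $\psi'$ against this measure gives the first identity in \eqref{eq:stein}. The second is the first applied to $-X$.
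\end{proof}

The next proof combines two known devices. One splits a control into a family of stopping times \cite{KS,BK}. The other solves each stopping problem by an averaging function \cite{Surya,MMO}.

\begin{proof}[Proof of Theorem \ref{T:barrier}]
\emph{The root.} By Remark \ref{R:growth} we may differentiate under the expectation:
\begin{equation}\label{eq:Qprime}
Q'(x)=\E f''(x+I)-\delta c'(x)+\delta a\E c''(x+R_+).
\end{equation}
All three terms are non-negative. If $c'(x)=0$, then $f''(x)>0$, and the first term is positive because $0$ is in the support of $I$. So $Q'>0$.

Since $Q\le f'-\delta c$, the function $Q$ takes negative values. If $c'(\infty)<0$, then $Q(\infty)=\infty$. If $c'(\infty)=0$, then $Q(\infty)=(f'-\delta c)(\infty)>0$. Hence $Q$ has a unique root $x^*$.

\emph{Admissibility.} Put $\overline X_t=\sup_{s\le t}X_s$. For a non-negative non-decreasing $\chi$,
\begin{equation}\label{eq:sup}
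\E\sup_{t\ge0}e^{-\delta t}\chi(\overline X_t)\le\E\int_0^\infty\delta e^{-\delta t}\chi(\overline X_t)\,dt=\E\chi(S).
\end{equation}
Under $D^q$ the state stays in $(-\infty,q]$, where $f$ grows at most quadratically. So the running cost is integrable. For this control, $\tau_y=\tau^q_{x-y}$, where
\[
\tau^q_z=\inf\{t\ge0:z+X_t>q\}.
\]
On $[q,\infty)$ we have $|c(u)|\le K(1+u-q)$ for some $K$. By \eqref{eq:sup}, the absolute control cost is at most
\[
K\int_0^\infty\E\big[(1+x+S-y-q)\ind{x+S-y\ge q}\big]\,dy,
\]
which is finite because $\E S^2<\infty$.

\emph{The stopping problem.} For a stopping time $\tau$ let
\[
\Lambda(z,\tau)=\int_0^\tau e^{-\delta t}f'(z+X_t)\,dt+e^{-\delta\tau}c(z+X_\tau).
\]
Its negative part is integrable, by Remark \ref{R:growth} and \eqref{eq:sup}. Fix $n\ge\max(x^*,q)$. Define $\tilde\Lambda$ and $\tilde Q$ by using $f'(\cdot\wedge n)$ in place of $f'$. Then $\tilde\Lambda\le\Lambda$, with equality at $\tau^q_z$ and at $\tau^{x^*}_z$. Also, $\tilde Q$ is non-decreasing and equals $Q$ on $(-\infty,n]$.

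Let $H(z)=\delta^{-1}\E f'((z+X_{e_\delta})\wedge n)$. The factorization and \eqref{eq:stein} give
\[
H(z)-c(z)=\delta^{-1}\E\tilde Q(z+S).
\]
Write $M_\tau=\sup_{\tau\le t\le e_\delta}X_t$ on $\{\tau<e_\delta\}$. By the strong Markov property and the lack of memory of $e_\delta$,
\begin{align*}
\E\tilde\Lambda(z,\tau)&=H(z)-\E\big[e^{-\delta\tau}(H-c)(z+X_\tau)\big]\\
&\ge H(z)-\delta^{-1}\E\big[\tilde Q^+(z+M_\tau);\,\tau<e_\delta\big]
\ \ge\ H(z)-\delta^{-1}\E\tilde Q^+(z+S).
\end{align*}
For $\tau=\tau^q_z$, the event $\{\tau<e_\delta\}$ is a.s.\ equal to $\{z+S>q\}$, and $M_\tau=S$ on it. Therefore
\begin{equation}\label{eq:threshold}
\E\Lambda(z,\tau^q_z)=H(z)-\delta^{-1}\E\big[\tilde Q(z+S);\,z+S>q\big].
\end{equation}
The same formula holds with $x^*$ in place of $q$. It follows that $\E\Lambda(z,\tau)\ge\E\Lambda(z,\tau_z^{x^*})$ for every $\tau$.

\emph{Integration over the levels.} Let $D$ be admissible and put $D^*=D^{x^*}$. For almost every $t$,
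\[
f(X^D_t)-f(X^{D^*}_t)=\int_0^\infty f'(x+X_t-y)\big(\ind{t<\tau_y}-\ind{t<\tau^{x^*}_{x-y}}\big)\,dy .
\]
Because $f$ is convex, the integral of the absolute value is at most $|f(X^D_t)|+|f(X_t^{D^*})|$ plus a constant. So Fubini's theorem applies, and
\[
J(x,D)-J(x,D^*)=\int_0^\infty\E\big[\Lambda(x-y,\tau_y)-\Lambda(x-y,\tau^{x^*}_{x-y})\big]\,dy\ \ge0 .
\]
Thus $G(x)=J(x,D^*)$. Taking $D=D^q$ and inserting \eqref{eq:threshold} gives \eqref{eq:loss}.
\end{proof}

\subsection{A renewal inequality and proof of Theorem \ref{T:WH}}

For $s,t\ge0$ define
\[
g(s,t)=s^3+t^3-|s-t|^3-2s^2t .
\]
Explicitly,
\begin{equation}\label{eq:g}
g(s,t)=\begin{cases}
t(s-t)(s-2t)=\frac13\big[s^3-(s-t)^3\big]-2st^2+\frac53t^3,&t\le s,\\[2pt]
s(t-s)(3t-2s),&t\ge s.
\end{cases}
\end{equation}
Think of $g(s,t)$ as the reward for a downward step of size $t$ from the position $s$. It is negative when $s/2<t<s$. We show that a killed renewal process nevertheless earns a non-negative expected total, once a suitable reward is paid at the killing time. Two deterministic lemmas are needed. Throughout, $w(z)=z(1-2z)$.

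\begin{lmm}\label{L:reversal}
Let $z_1,\dots,z_n>0$ and $d=1-\sum z_i>0$. Put
\[
F(z_1,\dots,z_n)=\sum_{i=1}^ng(1-z_1-\dots-z_{i-1},\,z_i).
\]
Then
\[
\tfrac12\big[F(z_1,\dots,z_n)+F(z_n,\dots,z_1)\big]\ \ge\ d\sum_{i=1}^nw(z_i).
\]
\end{lmm}

\begin{proof}
Let $p_k=\sum z_i^k$, so that $p_1+d=1$. Every step is smaller than the position from which it is taken, so the first line of \eqref{eq:g} applies. The bracketed terms telescope to $(1-d^3)/3$. The positions from which $z_i$ is taken in the two orders add up to $1+d+z_i$. Hence the left side equals
\[
\tfrac13(1-d^3)-(1+d)p_2+\tfrac23p_3 .
\]
Using $1-d^3=p_1^3+3p_1d$ and $1+d=p_1+2d$, this becomes
\[
\tfrac13\big(p_1^3-3p_1p_2+2p_3\big)+d(p_1-2p_2)
=2\sum_{i<j<k}z_iz_jz_k+d\sum_iw(z_i).\qedhere
\]
\end{proof}

\begin{lmm}\label{L:crossing}
Let $z_1,\dots,z_n>0$ and $v=\sum z_i-1\ge0$. Put $d_i=(z_i-v)^+$. Then
\[
\sum_{i=1}^nd_i\Big[\sum_{j\ne i}w(z_j)+vz_i+2v^2\Big]\ \ge0 .
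\]
\end{lmm}

\begin{proof}
Call $i$ \emph{active} if $z_i>v$. Only active $i$ contribute to the outer sum.

For an active $i$ we have $\sum_{j\ne i}z_j<1$. So at most one $j\ne i$ has $z_j>1/2$, that is, $w(z_j)<0$. If this $j$ is inactive, then $w(z_j)\ge-2z_j^2\ge-2v^2$. Thus the term $2v^2$ pays for all inactive $j$. It remains to show that
\[
\Sigma=\sum_{\substack{i<j\\ i,j\text{ active}}}\big[d_iw(z_j)+d_jw(z_i)\big]+v\sum_id_iz_i\ \ge0 .
\]
This is clear if at most one index is active.

Suppose that exactly two indices $i,j$ are active. Then $1\ge z_i+z_j-v=d_i+z_j$, so $w(z_j)\ge z_j(d_i-z_j)$. The same holds with $i$ and $j$ exchanged. Substituting $z_i=d_i+v$ and $z_j=d_j+v$, we get
\[
\Sigma\ge d_iz_j(d_i-z_j)+d_jz_i(d_j-z_i)+v(d_iz_i+d_jz_j)=2v(d_i-d_j)^2 .
\]

Suppose that at least three indices are active. Given an active pair $i,j$, choose a third active index $k$. Then $1\ge z_i+z_j+(z_k-v)\ge z_i+z_j$, so $w(z_j)\ge z_j(z_i-z_j)$, and symmetrically. Therefore
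\[
d_iw(z_j)+d_jw(z_i)\ge(z_i-z_j)(d_iz_j-d_jz_i)=v(z_i-z_j)^2 .\qedhere
\]
\end{proof}

\begin{prpstn}\label{P:renewal}
Let $Z_1,Z_2,\dots$ be i.i.d., positive and square integrable. Let $N$ be independent of them, with $\p(N\ge n)=p^n$ for some $p\in[0,1)$. For $y>0$ put $s_n=y-Z_1-\dots-Z_n$. Then, for every $\lambda\in\xR$,
\begin{equation}\label{eq:renewal}
\E\Big[\sum_{n=1}^Ng(s_{n-1},Z_n)\ind{s_{n-1}>0}+s_N^+\,(s_N-\lambda)^2\Big]\ \ge0 .
\end{equation}
\end{prpstn}

\begin{proof}
By homogeneity we may take $y=1$. Let $V$ be the integrable random variable inside the expectation, and let $\tau=\min\{n:s_n\le0\}$. We treat the events $\{\tau\le N\}$ and $\{\tau>N\}$ separately.

\emph{Paths that cross zero.} Fix $n\ge1$ and put $v=Z_1+\dots+Z_n-1$. Then $\{\tau=n\}=\{0\le v<Z_n\}$, and on this event $s_{n-1}=Z_n-v$. If also $N\ge n$, then \eqref{eq:g} gives
\[
V=F(Z_1,\dots,Z_{n-1})+(Z_n-v)\,v\,(Z_n+2v).
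\]
Reversing $Z_1,\dots,Z_{n-1}$ preserves the joint law and the event. By Lemma \ref{L:reversal},
\[
\E[V;\,\tau=n\le N]\ \ge\ p^n\,\E\Big[(Z_n-v)^+\Big(\sum_{j<n}w(Z_j)+vZ_n+2v^2\Big);\,v\ge0\Big].
\]
The variable $v$ is symmetric in $Z_1,\dots,Z_n$. So the last expectation is unchanged if any other index takes the role of $n$. Averaging over the $n$ choices and applying Lemma \ref{L:crossing} shows that it is non-negative. Summing over $n$ gives $\E[V;\tau\le N]\ge0$.

\emph{Paths killed before crossing.} Condition on $N$ and reverse $Z_1,\dots,Z_N$. By Lemma \ref{L:reversal},
\begin{equation}\label{eq:killed}
\E[V;\,\tau>N]\ \ge\ \E\Big[s_N^+\Big((s_N-\lambda)^2+\sum_{j\le N}w(Z_j)\Big)\Big].
\end{equation}
Call a step \emph{large} if it exceeds $1/2$, and \emph{small} otherwise. Small steps have $w\ge0$, so we may drop their terms. If large steps have probability zero, we are done. Otherwise, note that $s_N>0$ allows at most one large step.

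Generate the path by independent trials, each of which is a stop, a large step or a small step. Let $\kappa\in[0,1)$ be the probability that the first trial which is not a small step is a large step. The sum $C$ of the small steps preceding that trial is independent of its outcome. Let $C'$ be a copy of $C$, and let $T$ have the law of $Z_1$ given $Z_1>1/2$, with $C,C',T$ independent. Then:
\begin{itemize}
\item with probability $1-\kappa$ there is no large step, and $s_N$ has the law of $s=1-C$;
\item with probability $\kappa(1-\kappa)$ there is exactly one, and its size and $s_N$ have the joint law of $T$ and $d=s-T-C'$.
\end{itemize}
Since $\kappa\le1$, the right side of \eqref{eq:killed} is at least
\[
\kappa(1-\kappa)\,\E\Big[s^+(s-\lambda)^2+d^+\big((d-\lambda)^2-T(2T-1)\big)\Big].
\]
The integrand is non-negative when $d\le0$. When $d>0$, we have $s-d\ge T$ and $s-2d=2T+2C'-s\ge2T-1>0$. Minimizing over $\lambda$, and using $s(s-d)\ge(s+d)(s-2d)$, we obtain
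\[
s(s-\lambda)^2+d(d-\lambda)^2\ \ge\ \frac{sd\,(s-d)^2}{s+d}\ \ge\ d(s-d)(s-2d)\ \ge\ d\,T(2T-1).
\]
Hence $\E[V;\tau>N]\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:WH}]
Replacing $X$ by $-X$ exchanges the two signs. So for \eqref{eq:WH} it suffices to prove
\begin{equation}\label{eq:onesided}
\frac1\delta\int|y|^3\,\Pi(dy)\ \ge\ aL_+^2+bL_-^2+2abL_+ .
\end{equation}

\emph{Compound Poisson processes.} Write $|\nu|$ for the total mass of $\nu$, and $\check\nu_-$ for the reflection of $\nu_-$. The factorization and \eqref{eq:ladder} give an identity between finite signed measures:
\begin{equation}\label{eq:measures}
\Big(1+\frac{|\Pi|}\delta\Big)\varepsilon_0-\frac\Pi\delta
=\big[(1+|\nu_+|)\varepsilon_0-\nu_+\big]*\big[(1+|\nu_-|)\varepsilon_0-\check\nu_-\big].
\end{equation}
The law of $I$ is the convolution inverse of the last bracket. Convolving with it and restricting to $(0,\infty)$ yields Vigon's equation \cite{Vigon}:
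\begin{equation}\label{eq:vigon}
\nu_+(ds)=\frac1\delta\int_{(0,\infty)}\p(y+I\in ds)\,\Pi(dy),\qquad s>0 .
\end{equation}
In particular $\nu_+$ has a finite third moment, and by symmetry so does $\nu_-$.

Integrate $|y|^3$ against \eqref{eq:measures}. Using the definition of $g$, we get
\[
\frac1\delta\int|y|^3\Pi(dy)=\int s^3\nu_+(ds)+\int t^3\nu_-(dt)+\iint\big[2s^2t+g(s,t)\big]\,\nu_+(ds)\,\nu_-(dt).
\]
Here $a=\int s\,\nu_+(ds)$ and $b=\int t\,\nu_-(dt)$. Therefore
\begin{gather*}
\int s^3\nu_+(ds)=aL_+^2+\int s(s-L_+)^2\nu_+(ds),\qquad \int t^3\nu_-(dt)\ge bL_-^2,\\
\iint2s^2t\,\nu_+(ds)\,\nu_-(dt)=2abL_+ .
\end{gather*}
So \eqref{eq:onesided} follows once we show that $\int\gamma\,d\nu_+\ge0$, where
\[
\gamma(s)=s(s-L_+)^2+\int g(s,t)\,\nu_-(dt).
\]
By \eqref{eq:vigon}, it is enough to prove that $\E[\gamma(y+I);\,y+I>0]\ge0$ for each $y>0$.

This is obvious if $\nu_-=0$. Otherwise $-I$ has the law of $Z_1+\dots+Z_N$, where the $Z_i$ have law $\nu_-/|\nu_-|$ and $N$ is as in Proposition \ref{P:renewal} with $p=|\nu_-|/(1+|\nu_-|)$. Since $|\nu_-|\,\p(N=n-1)=\p(N\ge n)$,
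\[
\E\Big[\int g(s_N,t)\,\nu_-(dt);\,s_N>0\Big]=\E\sum_{n=1}^Ng(s_{n-1},Z_n)\ind{s_{n-1}>0}.
\]
The required inequality is therefore \eqref{eq:renewal} with $\lambda=L_+$.

\emph{General processes.} Let $P$ be an independent Poisson process of rate one, and put $X^{(n)}_t=X_{P(nt)/n}$. This is a compound Poisson process whose jump measure has absolute third moment $n\E|X_{1/n}|^3$.

For $u(x)=|x|^3$ we have $u(x+y)-u(x)-yu'(x)\le3|x|y^2+|y|^3$. It\^o's formula, localization and Fatou's lemma then give
\[
\E|X_t|^3\le\int_0^t\big(\sigma^2L+3\sigma^2\E|X_s|+3|\mu|\E X_s^2\big)\,ds .
\]
Hence $\limsup_nn\E|X_{1/n}|^3\le\sigma^2L$. With Doob's inequality, we also get $\E\sup_{s\le t}|X_s|^3\le K(1+t^3)$ for some $K$.

The supremum of $X^{(n)}$ up to $e_\delta$ is $\max\{X_{k/n}:k\le P(ne_\delta)\}$. It converges a.s.\ to $S$, because $P(ne_\delta)/n\to e_\delta$ and $X$ is right-continuous and a.s.\ continuous at $e_\delta$. It is bounded in $L^3$, so its mean and variance converge. The same holds for the infimum. Since $aL_+=\var S-a^2$, the quantity $L_+$ also converges when $a>0$, and so does $L_-$ when $b>0$. If $a=0$ or $b=0$, the corresponding terms of \eqref{eq:onesided} vanish, while their approximations are non-negative. So \eqref{eq:onesided} passes to the limit.

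\emph{Consequences.} By \eqref{eq:moments}, $a+b>0$. Put
\[
\bar L=\frac{aL_++bL_-}{a+b}.
\]
From \eqref{eq:moments} we get $a_0-a=b_0-b$ and $m^2=(a+b)^2+2(a+b)\bar L$. Solving for $a+b$ gives
\begin{equation}\label{eq:Lbar}
a_0-a=b_0-b=\Delta(\bar L).
\end{equation}
By \eqref{eq:WH}, the Cauchy--Schwarz inequality and \eqref{eq:moments},
\[
\frac{\sigma^2L}\delta\ \ge\ (a+b)\bar L^2+2ab\bar L=\frac{\sigma^2\bar L}\delta .
\]
Thus $0\le\bar L\le L$, which proves \eqref{eq:means}.

Next, subtract $L$ times the second identity in \eqref{eq:moments} from \eqref{eq:onesided}:
\[
a(L_++2b)(L_+-L)\ \le\ bL_-(L-L_-)\ \le\ bL^2/4 .
\]
If $a>0$ and $L_+>L$, this forces $b>0$ and $a(L_+-L)\le L^2/8$. In the remaining cases the bound is trivial. This proves the first inequality in \eqref{eq:seconds}, and the second is symmetric.

Finally, for $X^\ell$ with $\ell>0$ the measures $\nu_\pm$ are carried by $\{\ell\}$. So $L_+=\ell$ if $a>0$, $L_-=\ell$ if $b>0$, and $\bar L=\ell$. The equalities follow from \eqref{eq:moments} and \eqref{eq:Lbar}. For $\ell=0$ they are trivial.
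\end{proof}

\subsection{Comparison of the barriers and proof of Theorem \ref{T:main}}

For $\theta\ge0$ and a bounded continuous function $k$ on $[0,\infty)$, define
\begin{align*}
T_+(k,\theta)&=\int_0^\theta k(r)\,dr+a\E k(R_+)-a_0k(\theta),\\
T_-(k,\theta)&=\int_0^\theta k(r)\,dr+b\E k(R_-)-b_0k(\theta).
\end{align*}

\begin{lmm}\label{L:difference}
Let $I_0$ be independent of $I$. For $x\in\xR$ and $\theta\ge0$,
\begin{equation}\label{eq:difference}
Q_0(x)-Q(x-\theta)=T_+(k_+,\theta)+T_-(k_-,\theta),
\end{equation}
where
\[
k_+(r)=-\delta c'(x-\theta+r),\qquad k_-(r)=\E f''(x+I+I_0-r).
\]
Both functions are non-negative, non-increasing and convex.
\end{lmm}

\begin{proof}
The properties of $k_\pm$ follow from Assumption \ref{A:costs}. The terms of $Q_0(x)-Q(x-\theta)$ that contain $c$ add up to $T_+(k_+,\theta)$. For the terms that contain $f$, we have
\begin{align*}
\E f'(x+I_0)-\E f'(x+I_0+I)&=b\E k_-(R_-),\\
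\E f'(x+I_0+I)-\E f'(x+I_0+I-\theta)&=\int_0^\theta k_-(r)\,dr,\\
\E f'(x+I_0+I-\theta)-\E f'(x+I-\theta)&=-b_0k_-(\theta).
\end{align*}
The first line is \eqref{eq:stein} for $X$, and the third is \eqref{eq:stein} for $X^0$. Their sum is $T_-(k_-,\theta)$.
\end{proof}

\begin{lmm}\label{L:jensen}
If $k$ is continuous, non-negative, non-increasing and convex, then
\[
T_\pm(k,0)\le0\le T_\pm(k,L/2).
\]
\end{lmm}

\begin{proof}
We treat $T_+$; the other case is the same. The first inequality holds because $a\le a_0$ and $k(R_+)\le k(0)$.

Put $h=L/2$. Consider Lebesgue measure on $[0,h]$ plus $a$ times the law of $R_+$. By \eqref{eq:means}, its total mass is $h+a\ge a_0>0$. By \eqref{eq:seconds}, its first moment is
\[
\frac{h^2}2+\frac{aL_+}2\ \le\ \frac{h^2}2+ah+\frac{h^2}4\ \le\ h(h+a).
\]
Its barycentre is therefore at most $h$. Jensen's inequality and the monotonicity of $k$ give
\[
\int_0^hk(r)\,dr+a\E k(R_+)\ \ge\ (h+a)k(h)\ \ge\ a_0k(h).\qedhere
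\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
(i) Apply Lemmas \ref{L:difference} and \ref{L:jensen} at $x=x_0^*$, where $Q_0$ vanishes. They give
\[
Q(x_0^*-L/2)\le0\le Q(x_0^*).
\]
Since $Q$ is strictly increasing, its root lies in $[x_0^*-L/2,\,x_0^*]$.

(ii) Take $X=X^\ell$ and $x=x_0^*$. Fix $\eta\in(0,1)$ and put $\theta=\eta\ell/2$. For small $\ell$, both $R_+$ and $R_-$ are uniform on $[0,\ell]$, and
\[
a_0-a=b_0-b=\Delta(\ell)=\ell/2+O(\ell^2).
\]
The function $c''$ is continuous. The function $f'''$ is continuous, monotone and bounded on $(-\infty,x]$, hence uniformly continuous there. So on $[0,\ell]$ the derivatives $k_\pm'$ stay bounded and have oscillation $o(1)$ as $\ell\downarrow0$. Expanding at $\theta$, and using $k_+'\le0$,
\begin{align*}
T_+(k_+,\theta)&=\big(\theta-\Delta(\ell)\big)k_+(\theta)+a\,(\ell/2-\theta)\,k_+'(\theta)+o(\ell)\\
&\le-(1-\eta)\,\frac\ell2\,k_+(\theta)+o(\ell).
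\end{align*}
The same bound holds for $T_-(k_-,\theta)$.

The variable $-I$ is $\ell$ times a geometric variable, and its mean tends to $b_0$. Hence $I$ converges in law to an independent copy $I_0'$ of $I_0$, and
\[
k_+(\theta)+k_-(\theta)\ \longrightarrow\ -\delta c'(x)+\E f''(x+I_0+I_0').
\]
This limit is positive by Assumption \ref{A:costs}(iii). By \eqref{eq:difference}, $Q(x_0^*-\theta)>0$ for all small $\ell$, that is, $x_0^*-x_\ell^*>\eta\ell/2$. Together with (i), this proves (ii).

(iii) In this case $Q$ and $Q_0$ are affine with the same slope $f''-\delta c'$. By \eqref{eq:Q} and \eqref{eq:Lbar},
\[
Q-Q_0=(f''-\delta c')\,\Delta(\bar L),
\qquad\text{so}\qquad x_0^*-x^*=\Delta(\bar L).
\]
We showed that $\bar L\le L$. Moreover, \eqref{eq:moments} gives $(a+b)\bar L\le\sigma^2/\delta$ and $a+b\ge|\mu|/\delta$, so $\bar L\le\sigma^2/|\mu|$. Thus $0\le x_0^*-x^*\le\Delta(\ell')$. The processes $X^u$, $0\le u\le\ell'$, attain the values $\Delta(u)$, which fill this interval.
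\end{proof}

\section{Applications and examples}

\begin{xmpl}[Pollution abatement]
In the model of \cite[Example 1]{MMO}, the emission rate is the exponential of the controlled state, and
\[
f(x)=Ae^{\alpha x},\qquad c(x)=Be^{-\beta x},\qquad A,B,\alpha,\beta>0 .
\]
Assumption \ref{A:costs} holds for all values of the parameters. By \eqref{eq:ladder} and \eqref{eq:Q}, the optimal cap $z^*=e^{x^*}$ satisfies
\[
(z^*)^{\alpha+\beta}=\frac{\delta B}{A\alpha\,\E e^{\alpha I}\,\E e^{-\beta S}} .
\]
This is the formula of \cite{MMO}, which we now have under Assumption \ref{A:process} alone. The Brownian cap is
\[
z_0^*=\Big[\frac{\delta B}{A\alpha}\,(1+\alpha b_0)(1+\beta a_0)\Big]^{1/(\alpha+\beta)},
\]
and Theorem \ref{T:main} gives
\[
e^{-L/2}\,z_0^*\ \le\ z^*\ \le\ z_0^* .
\]
A regulator who knows only the mean, the variance and the ratio $L$ of log-emissions can therefore locate the optimal cap within a factor $e^{L/2}$. If all jumps have size at most $\ell$, then $L\le\ell$. For example, with jumps of at most $0.1$ on the logarithmic scale, the optimal cap is less than $5\%$ below the Brownian one.
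\end{xmpl}

\begin{xmpl}[Quadratic running cost and linear control cost]
Let $f(x)=Ax^2$ with $A>0$, and $c(x)=-x$, as in \cite[Example 2]{MMO}. Then
\[
x^*=\frac{\delta a+2Ab}{2A+\delta},\qquad x_0^*=\frac{\delta a_0+2Ab_0}{2A+\delta},
\]
and Theorem \ref{T:main}(iii) gives the exact range of $x^*$.

As an illustration take $\delta=1$ and the compound Poisson process of \cite[Example 3]{MMO}. Its upward jumps arrive at rate $4/7$ and are exponential with parameter $3$. Its downward jumps arrive at rate $3/7$ and are exponential with parameter $4$. Here $\mu=1/12$, $\sigma^2=13/72$ and $L\approx0.926$, while $a=1/6$ and $b=1/12$. The actual gap is
\[
x_0^*-x^*=\frac{\sqrt{53}-3}{24}\approx0.178 .
\]
The largest gap compatible with these three moments is $\Delta(L)\approx0.213$.
\end{xmpl}

\begin{xmpl}[The cost of ignoring the jumps]
Under Assumptions \ref{A:process} and \ref{A:costs}, suppose that the Brownian barrier is used for the process $X$. Put $x_1=x_0^*-L/2$. By \eqref{eq:Qprime} and $a\le a_0$, on $[x_1,x_0^*]$ we have
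\[
Q'\le f''(x_0^*)-\delta c'(x_1)+\delta a_0c''(x_1).
\]
Formula \eqref{eq:loss} and Theorem \ref{T:main}(i) then give, for every initial state $x$,
\[
0\le J(x,D^{x_0^*})-G(x)\le\frac{L^2}{8\delta}\Big[f''(x_0^*)-\delta c'(x_1)+\delta a_0c''(x_1)\Big].
\]
The bound is of second order in $L$, and it depends on the process only through $\mu$, $\sigma^2$ and $L$.
\end{xmpl}

\begin{xmpl}[Random walks]\label{E:walk}
Consider a random walk with step $\xi$, where $0<\E|\xi|^3<\infty$. Run it at the jump times of a Poisson process of rate one. The resulting L\'evy process has
\[
\mu=\E\xi,\qquad\sigma^2=\E\xi^2,\qquad L=\frac{\E|\xi|^3}{\E\xi^2}.
\]

Suppose first that $\E\xi<0$, and let $M$ be the overall maximum of the walk. Then
\begin{equation}\label{eq:walkmax}
\frac{\E\xi^2}{2|\E\xi|}-\frac{\E|\xi|^3}{2\,\E\xi^2}\ \le\ \E M\ \le\ \frac{\E\xi^2}{2|\E\xi|}.
\end{equation}
To see this, let $\delta\downarrow0$ in \eqref{eq:means}. Then $a\uparrow\E M$ and $a_0\to\sigma^2/(2|\mu|)$. The upper bound is a weak form of Kingman's bound \cite{Kingman}. The lower bound is an equality whenever $\xi$ takes values in $\{-1,0,1\}$.

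Suppose next that $\E\xi=0$. Let $H$ be the first strict ascending ladder height, which has a finite mean because $\xi$ has a finite variance. Then
\begin{equation}\label{eq:walkladder}
\frac{\E H^2}{\E H}\ \le\ \frac{\E|\xi|^3}{\E\xi^2}.
\end{equation}
Indeed, if $T$ is the time at which the L\'evy process first becomes positive, then
\[
L_+=\frac{\E[H^2e^{-\delta T}]}{\E[He^{-\delta T}]}.
\]
As $\delta\downarrow0$ this tends to $\E H^2/\E H$, while $a\to\infty$. So \eqref{eq:walkladder} follows from \eqref{eq:seconds}. Equality holds for the simple random walk.

For non-lattice steps, $\E H^2/(2\E H)$ is the limiting mean overshoot, which is the constant in Siegmund's correction \cite{Siegmund}. By \eqref{eq:walkladder}, it never exceeds $\E|\xi|^3/(2\E\xi^2)$.
\end{xmpl}

\end{document}
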